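\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bR}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal KKT Regrets for Online Optimization with\\ Non-convex Constraints and No Constraint Qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Liu and Xiao evaluate online algorithms for non-convex constrained problems by the time averages of their Karush--Kuhn--Tucker (KKT) residuals. In such an average, Lagrangian residuals incurred at distant points can cancel. We ask what can be achieved when the Lagrangian residual is tested against every smooth gradient field, the constraints are arbitrary smooth functions, and only a feasible point is given. With $T$ evaluations of the constraints and their gradients in $T$ rounds, an accelerated penalty method keeps the constraint violation and the complementarity residual below $\delta$ in every round, and has Lagrangian regret $\widetilde{\cO}(\delta^{-1/4}T^{-1/2})$. No convexity or constraint qualification is used. We prove a matching lower bound for deterministic algorithms, so the best dimension-free common rate is $T^{-2/5}$ up to a logarithmic factor. The Slater condition does not improve this rate, whereas the Mangasarian--Fromovitz condition improves it to $\widetilde{\cO}(T^{-1/2})$. We also show that Lagrangian regret $\varepsilon$ requires multipliers of order $1/(\varepsilon\delta)$, which is the order used by the method.
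\end{abstract}

\section{Introduction}\label{sec:intro}

Long term constraints were introduced into online convex optimization to avoid projections onto a complicated feasible set \cite{MJY,YN}. Without convexity, regret against the best feasible decision can still be controlled if the learner has a global optimization or regret minimization oracle \cite{CCMRG,PXH}. A learner that uses only gradients has to aim at stationarity. One approach is the local regret of \cite{HSZ}, which concerns sliding averages of the losses. It was recently extended to non-convex constraints in \cite{JPX}, where a constraint qualification links it to stationarity.

We follow the approach of Zhang, Liu and Xiao \cite{ZLX}. Let $\cC\subset\bR^n$ be compact and convex, and let
\[
\Phi=\{x\in\cC: g_i(x)\le 0,\ i=1,\ldots,p\},
\]
where the $g_i$ are smooth and possibly non-convex. In round $t$ the learner announces $x^t\in\cC$, a multiplier $\lambda^t\in\bR^p_+$ and a normal vector $w^t\in N_\cC(x^t)$. It then receives a differentiable loss $f_t$. The residuals of the KKT conditions for minimizing $f_t$ over $\Phi$ are
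\[
\cH_t:=\nabla f_t(x^t)+\cJ g(x^t)^T\lambda^t+w^t
\qquad\text{and}\qquad
\lambda^t-[\lambda^t+g(x^t)]_+=\min\{\lambda^t,-g(x^t)\}.
\]
The proximal method of multipliers in \cite{ZLX} makes $\|\frac1T\sum_t\cH_t\|$ and $\frac1T\sum_tg_i(x^t)$ at most $\cO(T^{-1/8})$. Its average complementarity residual, computed with $T^{-1/4}g$ in place of $g$, is $\cO(T^{-1/4})$. The analysis assumes the Slater condition. It also assumes that the $g_i$ have quadratic minorants for which the augmented Lagrangian remains convex during the run.

These averages can be small for a learner that does not learn. Let the learner play a feasible point with $\lambda^t=0$ and $w^t=0$ for all $t<T$, and put $S=\sum_{t<T}\cH_t$. In the last round it plays a minimizer of $\ip{S}{\cdot}$ over $\cC$, with $\lambda^T=0$ and $w^T=-S$. Then all three averages are $\cO(1/T)$, because one normal vector cancels all the residuals incurred at a different point. To exclude this, we let the direction in which $\cH_t$ is measured depend on $x^t$. Normalize $\cC$ to have diameter at most one, and let $\cF$ be the class of functions $h$ whose gradient is $1$-Lipschitz and of norm at most one on $\cC$. With $\phi(x):=\max\{0,g_1(x),\ldots,g_p(x)\}$, define
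\begin{gather*}
R_L:=\sup_{h\in\cF}\frac1T\sum_{t=1}^T\ip{\cH_t}{\nabla h(x^t)},\\
R_V:=\frac1T\sum_{t=1}^T\phi(x^t),\qquad
R_C:=\max_{1\le t\le T}\big\|\lambda^t-[\lambda^t+g(x^t)]_+\big\|_\infty .
\end{gather*}
Note that $R_V\le R_C$. Linear functions $h$ recover the Lagrangian residual regret of \cite{ZLX}, a quantity also studied under the name of gradient equilibrium \cite{AJT,LHJT}. For convex problems, quadratic functions $h$ give a bound on the objective regret (Proposition~\ref{prop:dev}).

Testing against gradient fields is due to Ahunbay \cite{Ahunbay}; see also the proximal regret of \cite{CDLWZ} and the exact-form regret of \cite{SFJ}. These works obtain the rate $T^{-1/2}$ for projected gradient descent on a \emph{convex} set. We ask how small $R_L$ and $R_C$ can be together when the constraints are non-convex and possibly degenerate. The learner is given $\cC$ and a point $x_0\in\Phi$. It sees $g$ through an oracle that returns $(g(x),\cJ g(x))$ for $x\in\cC$. It may call the oracle $T$ times in total, at points and times of its choice; the method of \cite{ZLX} calls it once per round. We know of no earlier bound for this problem. For a single fixed loss, a penalty method finds an $\varepsilon$-stationary point from a feasible start with $\widetilde{\cO}(\varepsilon^{-4})$ gradients \cite{LMX}, but that argument relies on descent of the loss.

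Our method uses approximate proximal points of $\phi$. Let
\[
\phi(u;v):=\max\Big\{0,\ \max_{i}\big[g_i(v)+\ip{\nabla g_i(v)}{u-v}\big]\Big\}.
\]
Given $y\in\bR^n$ and $\zeta\in(0,1)$, start from $u_0=x_0$ and take $J=\lceil\log_2(6/\zeta)\rceil$ prox-linear steps (see \cite{DP}),
\begin{equation}\label{eq:inner}
u_{j+1}=\argmin_{u\in\cC}\Big\{\phi(u;u_j)+\tfrac12\|u-u_j\|^2+2\|u-y\|^2\Big\}.
\end{equation}
Each step is a strongly convex problem. The optimality conditions of the last one provide $\omega\in N_\cC(u_J)$ and weights $\nu\in\bR^p_+$ of the $p$ affine pieces, with $\|\nu\|_1\le1$, such that
\begin{equation}\label{eq:opt}
\cJ g(u_{J-1})^T\nu+\omega+(u_J-u_{J-1})+4(u_J-y)=0.
\end{equation}
We write $(u(y),\nu(y),\omega(y)):=(u_J,\nu,\omega)$ and $V(y):=\phi(u(y))+2\|u(y)-y\|^2$. The online accelerated penalty method (OAPM) is the following.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
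\textbf{Algorithm 1: OAPM.}

\textbf{Input:} $x_0\in\Phi$, $\theta\in(0,1/8]$ and an integer $1\le K\le T$. Set $z_0=x_0$, $\zeta=\theta^2/T$ and $\eta=\sqrt{\theta K}/(16T)$. Split the rounds into consecutive blocks $I_1,\ldots,I_K$ whose sizes differ by at most one.

\textbf{For} $k=1,\ldots,K$:
\begin{enumerate}
\item Put $d_{k-1}=z_{k-1}-x_{k-1}$. Call $\tau\in[0,\theta]$ \emph{low} if
\[
V(x_{k-1}+\tau d_{k-1})\le\phi(x_{k-1})+2\theta^2\tau\|d_{k-1}\|^2+\zeta^2 .
\]
If $\theta$ is low, set $\tau_k=\theta$ and $\beta_k=0$. Otherwise bisect $[0,\theta]$ exactly $\lceil\log_2(4/\theta)\rceil$ times, keeping the left endpoint low and the right endpoint not low. Let $\tau_k$ be the final left endpoint and set $\beta_k=1+1/(2\theta)$.
\item Put $y_k=x_{k-1}+\tau_kd_{k-1}$, $(x_k,\nu_k,\omega_k)=(u(y_k),\nu(y_k),\omega(y_k))$ and $r_k=y_k-x_k$.
\item In each round $t\in I_k$, play $x^t=x_k$ and $(\lambda^t,w^t)=\dfrac{\beta_k}{4\eta|I_k|}(\nu_k,\omega_k)$.
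\item Update $z_k=z_{k-1}-\beta_kr_k-\eta\sum_{t\in I_k}\nabla f_t(x_k)$.
\end{enumerate}
\end{minipage}}
\medskip

Up to small errors, $z_k$ is $x_0$ minus $\eta$ times the sum of all past Lagrangian residuals, and $x_k$ follows it while staying almost feasible. The coupling of two sequences comes from accelerated proximal point methods \cite{Guler}. Choosing the coupling weight by a one-dimensional search is an idea from \cite{NGGD,HSS}, and it is combined with inexact proximal steps in \cite{MR}. The accelerated rates in those papers require convexity or quasar-convexity. Neither is needed here, since the iterates are never compared with a minimizer.

We prove the following results.
\begin{itemize}
\item For $0<\delta\le1/64$, OAPM with $T$ oracle calls achieves
\[
R_V\le R_C\le\delta,\qquad R_L=\cO\Big(\delta^{-1/4}T^{-1/2}\sqrt{\log(1/\delta)\log(T/\delta)}\Big).
\]
In particular, all three regrets can be made $\cO(T^{-2/5}\log^{4/5}T)$. The constants do not depend on $n$ or $p$.
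\item For $T^{-2}\le\delta\le c$, with $c>0$ an absolute constant, every deterministic algorithm that guarantees $R_V\le\delta$ has $R_L=\Omega(\delta^{-1/4}T^{-1/2})$ on some problem with one constraint and linear losses.
\item For algorithms that guarantee $R_C\le\delta$ with $\delta\ge1/T$, the lower bound holds even if $x_0$ is a Slater point with a constant margin. Under the Mangasarian--Fromovitz condition, in contrast, OAPM achieves $R_C\le T^{-2}$ and $R_L=\cO(\sqrt{\log T/T})$.
\item To achieve $R_L\le\varepsilon$ and $R_C\le\delta$ with $\delta\ge\varepsilon^3$, multipliers of order $1/(\varepsilon\delta)$ are necessary and sufficient. They are necessary even if $g$ is fully known and the Slater condition holds.
\end{itemize}

Section~\ref{sec:aux} proves an energy estimate for OAPM, and Section~\ref{sec:regret} derives the regret bounds from it. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open. Two technical lemmas are proved in the appendices.

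\section{Auxiliary Properties of OAPM}\label{sec:aux}

The following assumptions are in force in this section and the next.

\begin{assumption}\label{as:f}
The diameter of $\cC$ is at most $1$, and $\|\nabla f_t(x)\|\le1$ for all $t$ and all $x\in\cC$.
\end{assumption}
\begin{assumption}\label{as:g}
Each $\nabla g_i$ is $1$-Lipschitz on $\cC$.
\end{assumption}
\begin{assumption}\label{as:x}
A point $x_0\in\Phi$ is given.
\end{assumption}

The unit constants are a normalization. If they are $D_0$, $\kappa_f$ and $L_g$, one works with $f_t(D_0x)/(\kappa_fD_0)$ and $g(D_0x)/(L_gD_0^2)$ on $\cC/D_0$. Assumption~\ref{as:x} is not made in \cite{ZLX}. Without it, a learner with small $R_V$ would have to solve a general non-convex feasibility problem. The loss $f_t$ may depend on all plays up to and including round $t$.

We first record what the inner iteration delivers.

\begin{lemma}\label{lem:inner}
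For every $y\in\bR^n$, the triple $(u,\nu,\omega)=(u(y),\nu(y),\omega(y))$ satisfies:
\begin{itemize}
\item[(a)] $V(y)\le\phi(v)+2\|v-y\|^2+\zeta^2$ for all $v\in\cC$;
\item[(b)] $\|\cJ g(u)^T\nu+\omega-4(y-u)\|\le\zeta$;
\item[(c)] if $\nu_i>0$, then $g_i(u)\ge-\zeta^2$;
\item[(d)] if $\|\nu\|_1<1$, then $\phi(u)\le\zeta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:g}, $W(v):=\phi(v)+2\|v-y\|^2$ is $3$-strongly convex on $\cC$. Let $u^*$ be its minimizer over $\cC$. The objective $W_j$ of \eqref{eq:inner} is $5$-strongly convex, and $W\le W_j\le W+\|\cdot-u_j\|^2$ on $\cC$. Hence
\[
W(u^*)+\tfrac32\|u_{j+1}-u^*\|^2\le W(u_{j+1})\le W(u^*)+\|u_j-u^*\|^2-\tfrac52\|u_{j+1}-u^*\|^2 .
\]
It follows that $\|u_j-u^*\|\le2^{-j}$, and then that $W(u_J)-W(u^*)\le4^{1-J}\le\zeta^2$. This is (a). Moreover, $\|u_J-u_{J-1}\|\le3\cdot2^{-J}\le\zeta/2$, so (b) follows from \eqref{eq:opt} and $\|\nu\|_1\le1$.

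If $\nu_i>0$, the $i$th affine piece attains the maximum $\phi(u_J;u_{J-1})\ge0$. If $\|\nu\|_1<1$, this maximum is zero. Each affine piece differs from $g_i(u_J)$ by at most $\zeta^2/8$, which gives (c) and (d).
\end{proof}

Taking $y=v=x_{k-1}$ in (a) shows that $\tau=0$ is low, so the bisection is well defined. One evaluation of $V$ takes $J+1$ oracle calls. Each block therefore takes at most
\begin{equation}\label{eq:Q}
Q:=\big(\lceil\log_2(4/\theta)\rceil+2\big)\big(\lceil\log_2(6T/\theta^2)\rceil+1\big)
\end{equation}
calls. We measure progress by the energy
\[
E(x,z):=\phi(x)+2\theta^2\|z-x\|^2 .
\]

\begin{lemma}\label{lem:step}
For $k=1,\ldots,K$,
\[
E(x_k,z_{k-1}-\beta_kr_k)\le E(x_{k-1},z_{k-1})-\frac{\theta^3}{2}\|d_{k-1}\|^2-\|r_k\|^2+\frac{5\zeta^2}{\theta}.
\]
\end{lemma}

\begin{proof}
Write $x,z,d$ for $x_{k-1},z_{k-1},d_{k-1}$, and $\tau,\beta,y,u,r$ for $\tau_k,\beta_k,y_k,x_k,r_k$. Then $z-u=(1-\tau)d+r$. Since $\tau$ is low,
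\begin{equation}\label{eq:low}
\phi(u)\le\phi(x)+2\theta^2\tau\|d\|^2-2\|r\|^2+\zeta^2 .
\end{equation}

Case 1: $\theta$ is low. Then $\tau=\theta$ and $\beta=0$. Young's inequality gives
\begin{align*}
2\theta^2\|z-u\|^2&\le2\theta^2(1+\theta/2)(1-\theta)^2\|d\|^2+2\theta^2(1+2/\theta)\|r\|^2\\
&\le(2\theta^2-3\theta^3+\theta^5)\|d\|^2+\|r\|^2 .
\end{align*}
Adding \eqref{eq:low} proves the claim.

Case 2: $\theta$ is not low. The final interval of the bisection is $[\tau,\tau+\gamma]$ with $\theta^2/8<\gamma\le\theta^2/4$. Its left endpoint is low and its right endpoint is not. Together with Lemma~\ref{lem:inner}(a), applied at $y+\gamma d$ with $v=u$, this gives
\[
2\theta^2\gamma\|d\|^2<V(y+\gamma d)-V(y)\le4\gamma\ip rd+2\gamma^2\|d\|^2+\zeta^2 .
\]
Hence $2\ip rd\ge\frac34\theta^2\|d\|^2-4\zeta^2/\theta^2$. Since $z-\beta r-u=(1-\tau)d-r/(2\theta)$ and $7/8\le1-\tau\le1$,
\begin{align*}
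2\theta^2\|z-\beta r-u\|^2&=2\theta^2(1-\tau)^2\|d\|^2-2\theta(1-\tau)\ip rd+\tfrac12\|r\|^2\\
&\le2\theta^2(1-\tau)\|d\|^2-\frac{\theta^3}{2}\|d\|^2+\frac{4\zeta^2}{\theta}+\tfrac12\|r\|^2 .
\end{align*}
Adding \eqref{eq:low} again proves the claim.
\end{proof}

The losses add energy in Step 4 of the algorithm. The next result shows that the dissipation in Lemma~\ref{lem:step} absorbs most of it. We put $d_K=z_K-x_K$.

\begin{proposition}\label{prop:energy}
For $k=1,\ldots,K$,
\[
\phi(x_k)+\theta^2\|d_k\|^2+\frac{\theta^3}{4}\sum_{j=0}^{k-1}\|d_j\|^2+\sum_{j=1}^k\|r_j\|^2\le\theta^2 .
\]
\end{proposition}

\begin{proof}
The blocks satisfy $T/(2K)\le|I_j|\le2T/K$. Thus $z_j$ differs from $z_{j-1}-\beta_jr_j$ by at most $\rho:=2\eta T/K=\frac18\sqrt{\theta/K}$. By convexity of the squared norm,
\[
E(x_j,z_j)-E(x_j,z_{j-1}-\beta_jr_j)\le4\theta^2\rho\|d_j\|\le\frac{\theta^3}{4}\|d_j\|^2+16\theta\rho^2 .
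\]
Also $16\theta\rho^2+5\zeta^2/\theta=\theta^2/(4K)+5\theta^3/T^2\le\theta^2/K$. Lemma~\ref{lem:step} now yields
\[
E(x_j,z_j)\le E(x_{j-1},z_{j-1})-\frac{\theta^3}{2}\|d_{j-1}\|^2+\frac{\theta^3}{4}\|d_j\|^2-\|r_j\|^2+\frac{\theta^2}{K}.
\]
Sum over $j\le k$, and use $E(x_0,z_0)=0$ and $2\theta^2-\theta^3/4\ge\theta^2$.
\end{proof}

\section{Regret Analysis of OAPM}\label{sec:regret}

The residuals move $z_k$, but they are tested at $x_k$. We therefore use the linearization of $h$ at $x_k$, evaluated at $z_k$, as a potential.

\begin{proposition}\label{prop:test}
For every $h\in\cF$, we have $\eta\sum_{t=1}^T\ip{\cH_t}{\nabla h(x^t)}\le9$.
\end{proposition}

\begin{proof}
By Steps 3 and 4, Lemma~\ref{lem:inner}(b) and $\beta_k\le1/\theta$,
\[
\Big\|\eta\sum_{t\in I_k}\cH_t-(z_{k-1}-z_k)\Big\|\le\frac{\beta_k\zeta}{4}\le\frac{\theta}{4T}.
\]
Let $\Psi(x,z):=h(x)+\ip{\nabla h(x)}{z-x}$, so that $\ip{z_{k-1}-z_k}{\nabla h(x_k)}=\Psi(x_k,z_{k-1})-\Psi(x_k,z_k)$. Summing over the blocks gives
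\begin{equation}\label{eq:tele}
\eta\sum_{t=1}^T\ip{\cH_t}{\nabla h(x^t)}\le\frac\theta4+\Psi(x_0,z_0)-\Psi(x_K,z_K)+\sum_{k=1}^K\big[\Psi(x_k,z_{k-1})-\Psi(x_{k-1},z_{k-1})\big].
\end{equation}
By Proposition~\ref{prop:energy}, $\Psi(x_0,z_0)-\Psi(x_K,z_K)\le1+\|d_K\|\le2$. The $k$th bracket equals
\[
h(x_k)+\ip{\nabla h(x_k)}{x_{k-1}-x_k}-h(x_{k-1})+\ip{\nabla h(x_k)-\nabla h(x_{k-1})}{d_{k-1}},
\]
which is at most $\frac12\|x_k-x_{k-1}\|^2+\|x_k-x_{k-1}\|\,\|d_{k-1}\|$. Since $\|x_k-x_{k-1}\|\le\theta\|d_{k-1}\|+\|r_k\|$, Proposition~\ref{prop:energy} implies
\[
\sum_{k=1}^K\|d_{k-1}\|^2\le\frac4\theta,\qquad\sum_{k=1}^K\|x_k-x_{k-1}\|^2\le(2\sqrt\theta+\theta)^2\le9\theta .
\]
By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:tele} is at most $\theta/4+2+9\theta/2+6\le9$.
\end{proof}

We can now state the upper bound.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:f}--\ref{as:x} hold and $0<\delta\le1/64$. Run OAPM with $\theta=\sqrt\delta$, and put $\varepsilon=144/\sqrt{\theta K}$. Then at most $KQ$ oracle calls are made, with $Q$ as in \eqref{eq:Q}, and:
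\begin{itemize}
\item[(i)] $R_L\le\varepsilon$;
\item[(ii)] $R_V\le R_C\le\delta$;
\item[(iii)] $\|\lambda^t\|_1\le1152/(\varepsilon\delta)$ and $\ip{\lambda^t}{[-g(x^t)]_+}\le T^{-3/2}$ for all $t$.
\end{itemize}
In particular, if $T\ge Q$ and $K=\lfloor T/Q\rfloor$, then at most $T$ calls are made and
\begin{equation}\label{eq:upper}
R_L\le204\sqrt Q\,\delta^{-1/4}T^{-1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:test} gives $R_L\le9/(\eta T)=\varepsilon$. Proposition~\ref{prop:energy} gives $g_i(x^t)\le\delta$. By Lemma~\ref{lem:inner}(c), either $\lambda_i^t=0$ or $g_i(x^t)\ge-\zeta^2\ge-\delta$. Hence $|\min\{\lambda^t_i,-g_i(x^t)\}|\le\delta$, which is (ii). For $t\in I_k$,
\[
\|\lambda^t\|_1\le\frac{1}{4\theta\eta|I_k|}\le\frac{8\sqrt{\theta K}}{\theta^2}=\frac{1152}{\varepsilon\delta},
\qquad
\ip{\lambda^t}{[-g(x^t)]_+}\le\zeta^2\|\lambda^t\|_1\le8\theta^{5/2}T^{-3/2}.
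\]
This proves (iii). Finally, \eqref{eq:upper} follows from $\lfloor T/Q\rfloor\ge T/(2Q)$.
\end{proof}

If $T<Q$, the constant play $(x_0,0,0)$ already satisfies (ii) and \eqref{eq:upper}. For large $T$, the choice $\delta=(T^{-1}\log^2T)^{2/5}$ gives $Q=\cO(\log^2T)$ and
\[
\max\{R_L,R_V,R_C\}=\cO(T^{-2/5}\log^{4/5}T).
\]

The same algorithm is faster on regular problems. Suppose that the Mangasarian--Fromovitz condition holds on $\Phi$: at no $x\in\Phi$ is there a nonzero $\nu\ge0$, supported on the active constraints, with $-\cJ g(x)^T\nu\in N_\cC(x)$. Since $\cC$ is compact and $N_\cC$ has a closed graph, there is then $\mu\in(0,1]$ such that
\begin{equation}\label{eq:cq}
\|\cJ g(x)^T\nu+\omega\|\ge\mu
\end{equation}
whenever $x\in\cC$, $\phi(x)\le\mu$, $\omega\in N_\cC(x)$, and $\nu$ is a probability vector supported on $\{i:g_i(x)\ge-\mu\}$.

\begin{proposition}\label{prop:cq}
Under \eqref{eq:cq}, OAPM with $\theta=\mu/8$ and $K=\lfloor T/Q\rfloor\ge1$ satisfies $R_C\le T^{-2}$ and $R_L=\cO(\sqrt{\log T/T})$, with a constant depending only on $\mu$.
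\end{proposition}

\begin{proof}
The bound on $R_L$ is \eqref{eq:upper}. By Proposition~\ref{prop:energy} and Lemma~\ref{lem:inner}(b), we have $\phi(x_k)\le\mu$ and $\|\cJ g(x_k)^T\nu_k+\omega_k\|\le4\theta+\zeta<\mu$. By Lemma~\ref{lem:inner}(c) and \eqref{eq:cq}, this forces $\|\nu_k\|_1<1$. Parts (c) and (d) of that lemma then give $R_C\le\zeta^2\le T^{-2}$.
\end{proof}

We end the section with what a small $R_L$ says about the decisions. The statement applies to any algorithm.

\begin{proposition}\label{prop:dev}
Let $h\in\cF$ and $v^t:=x^t-\nabla h(x^t)$. Suppose that $v^t\in\cC$ and $g(x^t)+\cJ g(x^t)(v^t-x^t)\le[g(x^t)]_+$ for all $t$. Then
\[
\frac1T\sum_{t=1}^T\ip{\nabla f_t(x^t)}{x^t-v^t}\le R_L+\frac1T\sum_{t=1}^T\ip{\lambda^t}{[-g(x^t)]_+}.
\]
\end{proposition}

\begin{proof}
The hypotheses give $\ip{w^t}{\nabla h(x^t)}\ge0$ and $\cJ g(x^t)\nabla h(x^t)\ge-[-g(x^t)]_+$. Insert these in the definition of $R_L$.
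\end{proof}

For OAPM the last term is at most $T^{-3/2}$. Thus no gradient field that respects the linearized constraints improves the losses appreciably to first order. If $g$ and the $f_t$ are convex, the choice $h=\frac12\|\cdot-z\|^2$ with $z\in\Phi$ gives $\frac1T\sum_t[f_t(x^t)-f_t(z)]\le R_L+T^{-3/2}$.

\section{Lower Bounds for Non-convex Constraints}\label{sec:lower}

We construct one constraint $g$ and one test function $h$ such that $\ip{\nabla g}{\nabla h}\ge0$ at the points that the learner can find. Multipliers then cannot reduce the tested residual, while the losses increase it by pointing along $\nabla h$.

The constraint is a sum $G(s)+\Gamma(y)$. The first term confines $s$ to a thin tube around a curve of length of order $m$. It rises so slowly along the curve that the learner is kept away from the critical points of $h$ at a cost of only about $\delta/m^2$ in $\ip{\nabla g}{\nabla h}$. The second term gains about $\sqrt\delta/T$ in this inner product at every point that can be found with $T$ calls. Balancing the two gives $1/m\asymp\delta^{-1/4}T^{-1/2}$.

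We begin with coordinates on the tube. The proof is in Appendix~\ref{app:tube}.

\begin{lemma}\label{lem:tube}
There are absolute constants $c,C>0$ with the following property. For every integer $m\ge8$ there are a function $\chi:\bR^m\to[0,1]$ supported in $\{\|s\|\le3\}$, a twice continuously differentiable map $\vartheta$ from a neighborhood of its support to $\bR/2\pi\mathbb Z$, and a point $s_0$ with $\chi(s_0)=1$ and $\vartheta(s_0)=0$. The gradient $\nabla\chi$ is $C$-Lipschitz and bounded by $C$, and on that neighborhood
\[
\|\nabla\chi\|^2\ge2\chi(1-\chi),\qquad\ip{\nabla\chi}{\nabla\vartheta}=0,\qquad\frac cm\le\|\nabla\vartheta\|\le\frac Cm,\qquad\|\nabla^2\vartheta\|\le C .
\]
\end{lemma}

Let $0<\bar\delta\le1/400$ and $\kappa\in\{0,1/4\}$; the number $\kappa$ will be the Slater margin. Define
\begin{gather*}
v=[8\cos\vartheta-7]_+,\qquad a=24\bar\delta\,(3-4\cos\vartheta)-\kappa v^2,\\
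G=1-\chi\,(1-a),\qquad h_1=-\chi\,(2+\sin\vartheta),
\end{gather*}
with $G=1$ and $h_1=0$ outside the support of $\chi$. Then $|a|\le1/2$ and $G(s_0)\le-\kappa$. By Lemma~\ref{lem:tube}, $\nabla G$ and $\nabla h_1$ are bounded and Lipschitz on $\bR^m$, with absolute constants.

\begin{lemma}\label{lem:G}
There are absolute constants $c_1,C_1>0$ such that the following hold, provided that $\kappa=0$ or $m^2\sqrt{\bar\delta}\ge2C_1$.
\begin{itemize}
\item[(a)] If $G(s)\le3\bar\delta$, then $\|\nabla h_1(s)\|\ge c_1/m$.
\item[(b)] On $\bR^m$, $\ \ip{\nabla G}{\nabla h_1}\ge-C_1\bar\delta/m^2-\min\big\{C_1\kappa/m^2,\ \frac14[-G-5\bar\delta]_+\big\}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $G\le3\bar\delta$, then $\chi(1-a)\ge1-3\bar\delta$, so $\chi\ge1/2$. Also $G-a=(1-\chi)(1-a)\ge0$, so $a\le3\bar\delta$, which forces $\cos\vartheta>1/2$. By orthogonality, $\|\nabla h_1\|\ge\chi\cos\vartheta\,\|\nabla\vartheta\|\ge c/(4m)$. This proves (a).

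Part (b) is trivial where $\chi=0$. Elsewhere, the derivative of $a$ in $\vartheta$ satisfies $|a'|\le96\bar\delta+16\kappa v$. With $C_1=96C^2$, we obtain
\begin{align*}
\ip{\nabla G}{\nabla h_1}&=(1-a)(2+\sin\vartheta)\|\nabla\chi\|^2-\chi^2a'\cos\vartheta\,\|\nabla\vartheta\|^2\\
&\ge\chi(1-\chi)-C_1\chi^2(\bar\delta+\kappa v)/m^2 .
\end{align*}
This gives the bound with the first term of the minimum. For the second term it suffices to show, when $\kappa=1/4$ and $v>0$, that
\begin{equation}\label{eq:taper}
\chi^2\sqrt{\bar\delta}\,v/8\le\chi(1-\chi)+\tfrac14[-G-5\bar\delta]_+ ,
\end{equation}
because $C_1\kappa/m^2\le\sqrt{\bar\delta}/8$. If $\chi\le1/2$, then \eqref{eq:taper} follows from $\chi^2\le\chi(1-\chi)$. Let $\chi>1/2$. Since $v>0$, we have $a\le-12\bar\delta-v^2/4$. The right-hand side of \eqref{eq:taper} is therefore at least
\[
\tfrac14(1-\chi-G-5\bar\delta)=\tfrac14(-\chi a-5\bar\delta)\ge\tfrac14(\bar\delta+v^2/8)\ge\sqrt{\bar\delta}\,v/8 .\qedhere
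\]
\end{proof}

The second term of the constraint is a variant of the chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS}. Let $F(\alpha)=\min\{|\alpha|,1-\alpha\}$ and $\Upsilon(\alpha)=-\int_0^\alpha F$, so that $\Upsilon\ge-1/4$. For integers $M\ge\ell\ge1$ and $q\in\bR^M$, put
\[
P(q)=\frac{(q_1-1)^2}{2\ell}+\frac12\sum_{j=2}^M(q_j-q_{j-1})^2+\frac1{\ell^2}\sum_{j=1}^M\Upsilon(q_j).
\]
We need a version of \cite[Lemma 3]{CDHS} in which no coordinate has to vanish. It is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
If $\min_jq_j\le1/2$, then $\|\nabla P(q)\|>c_0\ell^{-3/2}$, where $c_0=1/2000$.
\end{lemma}

Let $U$ be a matrix with $M$ orthonormal columns, let $\bB$ be the ball of radius $2$ about the origin in the space containing these columns, and define
\[
\Gamma(y)=\frac{P(\sqrt M\,U^Ty)-P(0)}{M},\qquad
h_2(y)=\min_{y'\in\bB}\Big\{\frac{\ell^2}{2}\Gamma(y')+\frac12\|y'-y\|^2\Big\}.
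\]
Then $\Gamma(0)=0$ and $\Gamma\ge-\frac1{4\ell^2}-\frac1{2\ell M}\ge-\ell^{-2}$. Since $F$ is $1$-Lipschitz, $\nabla\Gamma$ is $5$-Lipschitz and $\Gamma+\|\cdot\|^2/(2\ell^2)$ is convex. Hence $\frac12\|\cdot\|^2-h_2$ is the conjugate of a $\frac12$-strongly convex function. It follows that the minimizer $\pi(y)\in\bB$ in the definition of $h_2$ is unique and $2$-Lipschitz in $y$, and that $\nabla h_2(y)=y-\pi(y)$. In particular,
\begin{equation}\label{eq:normal}
\ip{w}{\nabla h_2(y)}\ge0\qquad\text{for all }y\in\bB,\ w\in N_\bB(y).
\end{equation}

\begin{lemma}\label{lem:Gamma}
Let $y\in\bB$, and suppose that the last $\ell$ coordinates of $U^Ty$ vanish. Then, with $c_2=c_0^2/32$,
\[
\ip{\nabla\Gamma(y)}{\nabla h_2(y)}\ge\frac{c_2}{\ell M}+\frac14\big[\Gamma(y)-4\ell^{-2}\big]_+ .
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi(y)$. Comparing $\pi$ with the candidates $y$ and $0$ gives $\Gamma(y)-\Gamma(\pi)\ge\ell^{-2}\|y-\pi\|^2$ and $\Gamma(\pi)\le4\ell^{-2}$. By weak convexity,
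\begin{align*}
\ip{\nabla\Gamma(y)}{y-\pi}&\ge\Gamma(y)-\Gamma(\pi)-\frac{\|y-\pi\|^2}{2\ell^2}\ge\frac{\Gamma(y)-\Gamma(\pi)}2\\
&\ge\frac{\|y-\pi\|^2}{4\ell^2}+\frac14\big[\Gamma(y)-4\ell^{-2}\big]_+ .
\end{align*}
It remains to show that $\|y-\pi\|^2\ge c_0^2\ell/(8M)$.

Let $q=\sqrt M\,U^T\pi$. If all coordinates of $q$ exceed $1/2$, the last $\ell$ of them give $\|y-\pi\|^2\ge\ell/(4M)$. Otherwise Lemma~\ref{lem:chain} shows that $e:=\frac{\ell^2}2\nabla\Gamma(\pi)$ satisfies $\|e\|^2\ge c_0^2\ell/(4M)$, and it suffices to prove $\|y-\pi\|^2\ge\|e\|^2/2$. By optimality, $y-\pi=e+\beta\pi$ with $\beta\ge0$, and $\beta=0$ unless $\|\pi\|=2$. So assume that $\|\pi\|=2$.

Case 1: $\|U^T\pi\|^2\le2$. Since $e$ lies in the range of $U$, we have $|\ip e\pi|\le\sqrt2\,\|e\|$. Thus $\|e+\beta\pi\|^2\ge\|e\|^2-\ip e\pi^2/4\ge\|e\|^2/2$.

Case 2: $\|U^T\pi\|^2>2$. The quadratic part of $P$ is convex, nonnegative, and equal to $1/(2\ell)$ at the origin. Also $-\alpha F(\alpha)\ge(\alpha^2-1)/2$ for all real $\alpha$. Therefore
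\[
\ip{\nabla P(q)}q\ge-\frac1{2\ell}+\frac{\|q\|^2-M}{2\ell^2}\ge0,
\]
because $\|q\|^2>2M\ge M+\ell$. Hence $\ip e\pi\ge0$ and $\|e+\beta\pi\|\ge\|e\|$.
\end{proof}

We now put the two parts together:
\begin{equation}\label{eq:instance}
\cC=\{\|s\|\le4\}\times\bB,\quad g(s,y)=G(s)+\Gamma(y),\quad h(s,y)=h_1(s)+h_2(y),\quad x_0=(s_0,0).
\end{equation}
After the learner plays $x^t=(s^t,y^t)$, the loss is
\begin{equation}\label{eq:loss}
f_t(s,y)=\ip{\nabla h_1(s^t)}{s}/\|\nabla h_1(s^t)\|,
\end{equation}
or $f_t=0$ if $\nabla h_1(s^t)=0$. Since $\nabla h_1$ vanishes on $\{\|s\|=4\}$, inequality \eqref{eq:normal} gives, for every choice of $\lambda^t$ and $w^t$,
\begin{equation}\label{eq:round}
\ip{\cH_t}{\nabla h(x^t)}\ge\|\nabla h_1(s^t)\|+\lambda^t\ip{\nabla g(x^t)}{\nabla h(x^t)}.
\end{equation}

To normalize, fix an absolute constant $L\ge9$ that bounds $\|\nabla h\|$ and the Lipschitz constants of $\nabla g$ and $\nabla h$ on $\cC$. The problem with data $\cC/L$, $g(L\,\cdot)/L^3$, $f_t(L\,\cdot)/L$ and $x_0/L$ satisfies Assumptions~\ref{as:f}--\ref{as:x}, and $h(L\,\cdot)/L^3\in\cF$. A play $(x,\lambda,w)$ in \eqref{eq:instance} corresponds to the play $(x/L,L^2\lambda,w)$ in the normalized problem, with the same $\cH_t$. Put $\bar\delta=L^3\delta$. In the variables of \eqref{eq:instance}, the regrets of the normalized problem satisfy
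\begin{equation}\label{eq:scale}
\begin{gathered}
L^2R_L\ge\frac1T\sum_{t=1}^T\ip{\cH_t}{\nabla h(x^t)},\qquad
R_V\le\delta\ \Longrightarrow\ \frac1T\sum_{t=1}^T[g(x^t)]_+\le\bar\delta,\\
R_C\le\delta\ \Longrightarrow\ \text{for all }t,\ \ g(x^t)\le\bar\delta\ \text{ and }\ \big(g(x^t)\ge-\bar\delta\ \text{ or }\ \lambda^t\le1\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{th:lower}
There is an absolute constant $c_*>0$ such that the following hold for every $T$ and every deterministic algorithm that makes at most $T$ oracle calls.
\begin{itemize}
\item[(i)] If $T^{-2}\le\delta\le c_*$, there is a problem satisfying Assumptions~\ref{as:f}--\ref{as:x}, with $p=1$, $n=\cO(T)$ and linear losses, on which
\[
R_V>\delta\qquad\text{or}\qquad R_L\ge c_*\delta^{-1/4}T^{-1/2}.
\]
\item[(ii)] If $T^{-1}\le\delta\le c_*$, there is such a problem with $g(x_0)\le-c_*$ on which
\[
R_C>\delta\qquad\text{or}\qquad R_L\ge c_*\delta^{-1/4}T^{-1/2}.
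\]
\end{itemize}
Both statements remain true if $\lambda^t$ and $w^t$ are chosen after the last round.
\end{theorem}

\begin{proof}
Take $c_*$ small enough that $\bar\delta\le1/400$. Use \eqref{eq:instance} with $\kappa=0$ for (i) and $\kappa=1/4$ for (ii), with $y\in\bR^{5T}$, and with
\[
\ell=\lceil\bar\delta^{-1/2}\rceil,\qquad M=3T,\qquad m=\lceil\Lambda\bar\delta^{1/4}T^{1/2}\rceil,
\]
where $\Lambda$ is an absolute constant. Since $\bar\delta\ge T^{-2}$, we have $\ell\le T$ and $\Lambda\le m\le2\Lambda\bar\delta^{1/4}T^{1/2}$ for $\Lambda\ge1$. Also $\ell^{-2}\le\bar\delta$ and $\ell M\le6T/\sqrt{\bar\delta}$. We fix $\Lambda$ so large that
\begin{equation}\label{eq:choice}
m\ge\max\{8,2C_1/c_1\},\qquad\frac{C_1\bar\delta}{m^2}\le\frac{c_2}{\ell M},\qquad\Lambda^2\ge2C_1 .
\end{equation}
In case (ii), $m^2\sqrt{\bar\delta}\ge\Lambda^2\bar\delta T\ge2C_1$. So Lemma~\ref{lem:G} applies in both cases.

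We choose $U$ by the resisting oracle argument of \cite{NY}. List the points that the algorithm queries or plays in chronological order. There are at most $2T$ of them; let $y^{(j)}$ be the $y$-component of the $j$th. When $y^{(j)}$ appears, choose the column $U_j$ as a unit vector orthogonal to $y^{(1)},\ldots,y^{(j)}$ and to the earlier columns. At the end, choose the remaining columns in the same way, orthogonal to all listed points. The dimension $5T$ suffices for this.

With this choice, $U^Ty^{(j)}$ vanishes from coordinate $j$ onwards. Because $F(0)=0$, the values $\Gamma(y^{(j)})$ and $\nabla\Gamma(y^{(j)})$ depend only on $U_1,\ldots,U_j$. The losses \eqref{eq:loss} do not involve $U$. Thus the run is well defined, and it is the run of the algorithm on the final problem.

Since $M-2T\ge\ell$, Lemma~\ref{lem:Gamma} applies at every played point. Together with Lemma~\ref{lem:G}(b) and \eqref{eq:choice}, it shows that at every $x^t$
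\begin{equation}\label{eq:sign}
\ip{\nabla g}{\nabla h}\ge\tfrac14[\Gamma-4\bar\delta]_+-\min\big\{C_1\kappa/m^2,\ \tfrac14[-G-5\bar\delta]_+\big\}.
\end{equation}
Moreover, $\Gamma\ge-\bar\delta$. So Lemma~\ref{lem:G}(a) gives $\|\nabla h_1(s^t)\|\ge c_1/m$ whenever $g(x^t)\le2\bar\delta$.

For (i), the right-hand side of \eqref{eq:sign} is nonnegative. If $R_V\le\delta$, then $g(x^t)\le2\bar\delta$ in at least half of the rounds. By \eqref{eq:round} and \eqref{eq:scale}, $L^2R_L\ge c_1/(2m)$.

For (ii), the normalized constraint is at most $-1/(4L^3)$ at the starting point. Suppose that $R_C\le\delta$, so that $\|\nabla h_1(s^t)\|\ge c_1/m$ in every round. If $g(x^t)\ge-\bar\delta$, then $-G-5\bar\delta\le\Gamma-4\bar\delta$ at $x^t$, and the right-hand side of \eqref{eq:sign} is nonnegative. Otherwise $\lambda^t\le1$, and the last term of \eqref{eq:round} is at least $-C_1/m^2\ge-c_1/(2m)$. Again $L^2R_L\ge c_1/(2m)$.

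Since $m\le2\Lambda L^{3/4}\delta^{1/4}T^{1/2}$, both claims follow for a small enough $c_*$. The construction did not use $\lambda^t$ or $w^t$, which proves the last assertion.
\end{proof}

Theorem~\ref{th:lower} matches \eqref{eq:upper} up to the factor $\sqrt Q=\cO(\log T)$. Taking $\delta=T^{-2/5}$ shows that $\max\{R_L,R_C\}=\Omega(T^{-2/5})$ in the worst case, with or without a Slater point.

Under the convexity hypothesis of \cite{ZLX}, the Slater condition keeps the multipliers bounded. For general constraints and a fixed loss $f$, multipliers of size $1/\delta$ suffice, as one sees by minimizing $f+\phi/\delta$ over $\cC$. The tube alone shows that changing losses cost a further factor $1/\varepsilon$, so the size in Theorem~\ref{th:upper}(iii) cannot be reduced.

\begin{proposition}\label{prop:mult}
There is an absolute constant $c_*>0$ with the following property. Let $0<\varepsilon\le c_*$ and $\varepsilon^3\le\delta\le c_*$. There are a set $\cC$, one constraint with $g(x_0)\le-c_*$, and a rule that selects a linear loss $f_t$ from $x^t$, all satisfying Assumptions~\ref{as:f}--\ref{as:x}, such that every sequence of plays with $R_L\le\varepsilon$ and $R_C\le\delta$ has
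\[
\frac1T\sum_{t=1}^T\lambda^t\ge\frac{c_*}{\varepsilon\delta}.
\]
\end{proposition}

\begin{proof}
Drop the variable $y$ from \eqref{eq:instance} and \eqref{eq:loss}, and take $\kappa=1/4$ and $m=\lfloor c_1/(4L^2\varepsilon)\rfloor$. Since $\delta\ge\varepsilon^3$, the quantity $m^2\sqrt{\bar\delta}$ is at least of order $\varepsilon^{-1/2}$. For small $c_*$ we therefore have $m\ge\max\{8,2C_1/c_1\}$ and $m^2\sqrt{\bar\delta}\ge2C_1$.

By Lemma~\ref{lem:G}(b) and \eqref{eq:scale}, the last term of \eqref{eq:round} is at least $-C_1\bar\delta\lambda^t/m^2$ if $G(s^t)\ge-\bar\delta$, and at least $-C_1/m^2\ge-c_1/(2m)$ otherwise. Using Lemma~\ref{lem:G}(a), we obtain
\[
\frac{c_1}{4m}\ge L^2R_L\ge\frac{c_1}{2m}-\frac{C_1\bar\delta}{m^2}\cdot\frac1T\sum_{t=1}^T\lambda^t .
\]
So the average multiplier is at least $c_1m/(4C_1\bar\delta)$, and normalization multiplies it by $L^2$.
\end{proof}

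\section{Conclusion}\label{sec:conclusion}

With one constraint evaluation per round on average and no constraint qualification, the best Lagrangian regret at tolerance $\delta$ is $\delta^{-1/4}T^{-1/2}$, up to a logarithmic factor. It is attained by acceleration, although no function in the problem needs to be convex. The common rate $T^{-2/5}$ is unaffected by the Slater condition, and it improves to $\widetilde{\cO}(T^{-1/2})$ under the Mangasarian--Fromovitz condition.

We do not know whether the logarithmic factor is necessary. Theorem~\ref{th:lower} concerns deterministic algorithms in dimension of order $T$, so the optimal rates for randomized algorithms and in fixed dimension also remain open.

\appendix

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

\begin{proof}
Let $b(\alpha)=[1-\alpha^2/4]_+^4$, and let $|\cdot|_m$ denote the distance to $m\mathbb Z$. Define a closed curve $\xi:\bR/m\mathbb Z\to\bR^m$ by $\xi_j(\tau)=b(|\tau-j|_m)$, with indices taken modulo $m$. It is three times continuously differentiable, and at most four coordinates are nonzero at any $\tau$. So $\|\xi\|\le2$, and the first three derivatives of $\xi$ are bounded by an absolute constant $A_0$.

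Let $\tau<\tau'\le\tau+m/2$, and pick an integer $j$ with $\tau-j\in[1/4,5/4)$. Since $m\ge8$, we have $\xi_j(\tau)=b(\tau-j)$ and $\xi_j(\tau')=b(\tau'-j)$. The function $b$ is nonincreasing on $[0,\infty)$, and $a_0:=\min_{[1/4,7/4]}|b'|$ is positive. Hence
\begin{equation}\label{eq:chord}
\|\xi(\tau)-\xi(\tau')\|\ge a_0\min\{|\tau-\tau'|_m,1/2\},\qquad\|\xi'\|\ge a_0 .
\end{equation}

Let $r_0\in(0,1]$ be a small absolute constant, and let $s$ be at distance less than $2r_0$ from the curve. By \eqref{eq:chord}, the parameters of any two nearest points differ by at most $4r_0/a_0$. On the closed arc between them, $\|s-\xi\|\le2r_0+4A_0r_0/a_0$. For small $r_0$, the second derivative $\|\xi'\|^2-\ip{s-\xi}{\xi''}$ of $\frac12\|s-\xi(\cdot)\|^2$ therefore lies in $[a_0^2/2,2A_0^2]$ on that arc. So the nearest parameter $\tau(s)$ is unique, and hence continuous in $s$. The implicit function theorem, applied to $\ip{s-\xi(\tau)}{\xi'(\tau)}=0$, shows that it is twice continuously differentiable, with
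\[
\nabla\tau(s)=\frac{\xi'}{\|\xi'\|^2-\ip{s-\xi}{\xi''}}\bigg|_{\tau=\tau(s)} .
\]
Thus $\|\nabla\tau\|$ is bounded above and below, and $\|\nabla^2\tau\|$ is bounded above, by positive absolute constants. Put $\vartheta=2\pi\tau/m$ and $s_0=\xi(0)$.

Finally, let $\varrho(s)$ be the squared distance from $s$ to the curve divided by $r_0^2$, and put $\chi=[1-\varrho]_+^2$. Its support lies in $\{\|s\|\le3\}$. On the neighborhood $\{\varrho<4\}$, the gradient $\nabla\varrho=2(s-\xi(\tau(s)))/r_0^2$ is orthogonal to $\nabla\tau$ and has a bounded derivative. Hence $\nabla\chi$ is bounded and Lipschitz with absolute constants, and it is orthogonal to $\nabla\vartheta$. Moreover,
\[
\|\nabla\chi\|^2=4\chi\|\nabla\varrho\|^2\ge16\chi\varrho\ge8\chi(1-\chi).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
Put $\Delta_1=(1-q_1)/\ell$, $\Delta_j=q_{j-1}-q_j$ for $2\le j\le M$, and $\Delta_{M+1}=0$. Then
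\[
\partial_jP(q)=\Delta_{j+1}-\Delta_j-F(q_j)/\ell^2 .
\]
Suppose that $\|\nabla P(q)\|\le c_0\ell^{-3/2}$. For $1\le i\le j\le M$ and $N=j-i+1$, summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:window}
\Delta_i-\Delta_{j+1}+\frac1{\ell^2}\sum_{k=i}^jF(q_k)\le c_0\sqrt N\,\ell^{-3/2}\le\frac{c_0(\ell+N)}{2\ell^2}.
\end{equation}

We first show that
\begin{equation}\label{eq:slow}
q_i\le1\quad\Longrightarrow\quad\Delta_i\le\frac1{16\ell}.
\end{equation}
If this fails at $i$, let $j\ge i$ be the first index with $\Delta_{j+1}\le1/(32\ell)$. For $i\le k\le j$ we then have $q_k\le1-(k-i)/(32\ell)$. So $F(q_k)\ge0$, and $F(q_k)\ge1$ once $k-i\ge64\ell$. Inequality \eqref{eq:window} yields
\[
\frac{\ell}{32}+[N-64\ell]_+\le\frac{c_0}2\big(65\ell+[N-64\ell]_+\big),
\]
which is false for $c_0=1/2000$. This proves \eqref{eq:slow}. In particular, $q_1\ge15/16$.

Now let $j+1$ be the first index with $q_{j+1}\le1/2$, and let $i-1$ be the last index before it with $q_{i-1}\ge3/4$. The numbers $\Delta_i,\ldots,\Delta_{j+1}$ sum to at least $1/4$, and by \eqref{eq:slow} each is at most $1/(16\ell)$. Hence $N=j-i+1\ge4\ell-1\ge\ell$. We also have $\Delta_i>0$, and $F(q_k)\ge1/4$ for $i\le k\le j$. Then \eqref{eq:window} gives
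\[
\frac{N}{8\ell^2}\le\frac N{4\ell^2}-\frac1{16\ell}\le\frac{c_0N}{\ell^2},
\]
a contradiction.
\end{proof}

\end{document}
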